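# On Short Proofs of Conditional Soundness and Completeness for Parameterized Dynamic Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang's logic DLp has a cyclic proof system driven by operational semantics. Its main theorem states soundness for termination-finite programs, under standing assumptions on the derivability of program transitions. We prove this theorem from one of those assumptions by a five-line derivation, without termination finiteness. The assumption is strong, since it covers cyclic derivations, and we show that the theorem becomes false if one assumes only that the operational rules are sound. We therefore give a second short proof that avoids it. This proof applies when the individual modal steps are semantically correct and no infinite run stays among states that can terminate, as is the case for deterministic programs. We also give a short proof of Zhang's conditional completeness theorem under its original hypotheses.

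## 1 Introduction

Dynamic logic describes programs by formulas $[\alpha]\phi$, which say that $\phi$ holds whenever $\alpha$ finishes. The parameterized logic DLp [1, 2] proves such formulas by running $\alpha$ symbolically. Loops in programs become cycles in proofs, and a progress condition decides which cycles are accepted.

The central result about this calculus is its conditional soundness [1, Theorem 7.3]. The proof in [1] assigns to each formula a finite set of repetition-free executions, by recursion through nested modalities, and compares these sets in a multiset ordering. A hypothesis called *termination finiteness* keeps the sets finite. Whether it can be relaxed is left open there.

**In this paper**, we prove the theorem without path sets, multiset orderings or termination finiteness. We use the definitions of [1] and none of its results.

One standing assumption of [1], called (A2) below, says that every transition sequent derivable in the *whole* calculus is valid. Our first proof is short because it uses this hypothesis as written. One might prefer to assume only that the operational rules are correct, but then the theorem is false. Our second proof treats that weaker setting. It cannot cover every termination-finite program, but it covers all those without a cycle of states that can terminate.

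## 2 An Overview

### 2.1 Soundness of DLp

The terminal program has no transitions, so a transition out of it can serve as a falsum. A proof of $\sigma:\phi$ lets us derive this falsum from $\sigma:\neg\phi$. Assumption (A2) then says that $\sigma:\neg\phi$ is unsatisfiable.

Without (A2), we follow a counterexample through the proof. A progressive trace eventually stays on one modality and has a fixed truth value. If it is false, a finite execution gets shorter forever. If it is true, the trace spells out an infinite run.

### 2.2 Main Contributions & Content Structure

- We prove [1, Theorem 7.3] from (A2) alone (Theorem 5.1).
- We show that sound operational rules cannot replace (A2) in that theorem (Section 4).
- We prove soundness without (A2), from local conditions and a restriction on infinite runs (Theorem 5.3).
- We prove conditional completeness [1, Theorem 7.15] under its original hypotheses (Theorem 5.6).

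Section 3 recalls the calculus, Section 4 gives the counterexample, and Section 5 contains the main proofs. Sections 6 and 7 discuss earlier and future work. Appendix A shows a limit of the completeness theorem.

## 3 Prerequisites: DLp & Its Cyclic Proof System

### 3.1 Syntax and Semantics

Fix a set $\mathbf P$ of programs containing the terminal program $\downarrow$, a nonempty set $\mathbf F$ of basic formulas, and a set $\mathcal S$ of worlds at which the basic formulas are interpreted. A *state* is a pair $(\alpha,w)\in\mathbf P\times\mathcal S$. States carry a transition relation $\to$, in which no $(\downarrow,w)$ has a successor.

A *run* is a finite or infinite sequence of states linked by $\to$. An *execution* is a finite run, possibly of length zero, ending in some $(\downarrow,w)$. It is *minimum* if it repeats no state. *Termination finiteness* means that finitely many minimum executions start at each state. We call a state *live* if some execution starts at it. A *live cycle* is a cycle of live states.

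Formulas are given by
$$\phi ::= F\mid\neg\phi\mid\phi\wedge\phi\mid[\alpha]\phi\qquad(F\in\mathbf F,\ \alpha\in\mathbf P).$$
The connectives are classical. We have $w\models[\alpha]\phi$ if $\phi$ holds at the last world of every execution from $(\alpha,w)$.

Fix also a set $\mathbf L$ of labels and a set $\mathbf M$ of mappings $m:\mathbf L\to\mathcal S$. There are three kinds of labeled formulas:

- $m\models\sigma:\phi$ if $m(\sigma)\models\phi$;
- $m\models(\alpha,\sigma)\to(\alpha',\sigma')$ if $(\alpha,m(\sigma))\to(\alpha',m(\sigma'))$;
- $m\models\sigma\Downarrow\alpha$ if $(\alpha,m(\sigma))$ is live.

We call the first kind *ordinary* and the other two *operational*. The letter $t$ denotes an operational formula.

A sequent $\Gamma\Rightarrow\Delta$ consists of two *contexts*, which are finite multisets of labeled formulas. A dot denotes the empty context. A mapping *falsifies* the sequent if it satisfies all of $\Gamma$ and nothing in $\Delta$. The sequent is *valid*, written $\models\Gamma\Rightarrow\Delta$, if no mapping falsifies it. A context $\Gamma$ *entails* $\Gamma'$ if every mapping satisfying all of $\Gamma$ satisfies all of $\Gamma'$.

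A *substitution* is a function $\eta:\mathbf L\to\mathbf L$ with $m\circ\eta\in\mathbf M$ for all $m\in\mathbf M$. It acts on contexts through their labels.

### 3.2 Rules and Cyclic Proofs

The calculus consists of a given finite set of operational rules and the following *kernel rules* [1, Table 2]. In the first two, $\alpha\ne{\downarrow}$.

$$\frac{\{\Gamma\Rightarrow\sigma':[\alpha']\phi,\Delta\}_{(\alpha',\sigma')\in\Phi}}{\Gamma\Rightarrow\sigma:[\alpha]\phi,\Delta}\,([\alpha]R)
\qquad
\frac{\Gamma,\sigma':[\alpha']\phi\Rightarrow\Delta}{\Gamma,\sigma:[\alpha]\phi\Rightarrow\Delta}\,([\alpha]L)$$

$$\frac{}{\Gamma,\sigma:\phi\Rightarrow\sigma:\phi,\Delta}\,(ax)
\qquad
\frac{\Gamma\Rightarrow\sigma:\phi\qquad\Gamma,\sigma:\phi\Rightarrow\Delta}{\Gamma\Rightarrow\Delta}\,(Cut)
\qquad
\frac{\Gamma\Rightarrow\Delta}{\eta(\Gamma)\Rightarrow\eta(\Delta)}\,(Sub)$$

Here $\Phi$ is the set of pairs $(\alpha',\sigma')$ for which the *side sequent* $\Gamma\Rightarrow(\alpha,\sigma)\to(\alpha',\sigma'),\Delta$ is derivable. Rule $([\alpha]L)$ requires $(\alpha',\sigma')\in\Phi$. We call an instance of $([\alpha]L)$ *marked* if it also comes with a derivation of the side sequent $\Gamma\Rightarrow\sigma\Downarrow\alpha,\Delta$.

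The remaining kernel rules are:

- $([\downarrow])$, which reduces $\sigma:[\downarrow]\phi$ to $\sigma:\phi$ on either side;
- $(Ter)$, which closes a valid sequent whose ordinary formulas all have the form $\sigma:F$ with $F\in\mathbf F$;
- the classical rules $(\neg L)$, $(\neg R)$, $(\wedge L)$, $(\wedge R)$, weakening and contraction, acting on ordinary formulas.

A *preproof* is a finite derivation tree whose open leaves, called buds, are linked to identical ancestors. We identify each bud with its ancestor. A *derivation path* is an infinite path from the root of the resulting graph.

A *trace* chooses a formula in each node of a tail of such a path. At $(Sub)$ it passes from $\eta(\sigma):\phi$ to $\sigma:\phi$. At any other rule it either keeps its formula or, at a modal or Boolean rule, passes from the target formula to a replacement. A step is *progressive* if it passes through the target of $([\alpha]R)$ or of a marked $([\alpha]L)$. A trace is progressive if it has infinitely many such steps.

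A *proof* is a preproof in which every derivation path has a progressive trace, and $\vdash$ denotes provability. A *kernel proof* uses only kernel rules outside its side derivations. If its root contains only ordinary formulas, so does every node.

Put $\top=\neg(F\wedge\neg F)$ for some $F\in\mathbf F$. Every sequent $\Gamma\Rightarrow\sigma:\top$ is provable by $(\neg R)$, $(\wedge L)$, $(\neg L)$ and $(ax)$.

### 3.3 Standing Assumptions

The theorems of [1] are stated under four assumptions [1, Definition 5.1].

- **(A1)** If $m$ satisfies $\Gamma$ and $(\alpha,m(\sigma))\to(\alpha',w)$, then some $\sigma'$ has $m(\sigma')=w$ and $\models\Gamma\Rightarrow(\alpha,\sigma)\to(\alpha',\sigma')$.
- **(A2)** If $\vdash\Gamma\Rightarrow t$, then $\models\Gamma\Rightarrow t$.
- **(A3)** If $\models\Gamma\Rightarrow t$, then $\vdash\Gamma\Rightarrow t$.
- **(A4)** If $t$ is a transition and $\models\Gamma\Rightarrow t$, then $\Gamma$ entails some modality-free $\Gamma'$ with $\models\Gamma'\Rightarrow t$.

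As in [1], $\Gamma$ is arbitrary and $\vdash$ refers to the whole calculus. The sets $\Phi$ are also taken to be finite in [1]. We use this only for completeness, and only for empty $\Gamma$ and $\Delta$.

## 4 A Case Study: A Loop That May Exit

A marked step certifies that some execution exists, but the proof need not follow that execution. This is enough to derive false formulas from true side sequents.

**Proposition 4.1.** *Let $\mathbf L=\mathcal S$ and $\mathbf M=\{\mathrm{id}\}$, and suppose $\Gamma\Rightarrow t,\Delta$ is derivable whenever $t$ is true. If $(\alpha,w)$ lies on a live cycle, then the invalid sequent $\cdot\Rightarrow w:\neg[\alpha]\top$ has a kernel proof whose side sequents are all valid.*

*Proof.* Rule $(\neg R)$ reduces the goal to $w:[\alpha]\top\Rightarrow\cdot$. Follow the cycle with $([\alpha]L)$ until this sequent returns, and make it a bud. All states on the cycle are live, so every step can be marked. The only derivation path then has a progressive trace. ∎

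**Example 4.2.** Take one world $w$, with labels as above, and let $\mathbf P=\{a,\downarrow\}$. The transitions are
$$(a,w)\to(a,w),\qquad(a,w)\to(\downarrow,w).$$
The operational rules are the axioms $\Gamma\Rightarrow t,\Delta$ for the four true operational formulas $t$, so they are sound. Each state has exactly one minimum execution, so termination finiteness holds. Yet Proposition 4.1 gives a proof of $w:\neg[a]\top$.

Assumption (A1) is immediate. For (A4), take $\{w:\top\}$ if $t$ is true and $\{w:\neg\top\}$ otherwise.

Assumption (A3) holds because every sequent $\Gamma\Rightarrow\Delta$ is provable by a cut on $w:[a]\top$. The premise $\Gamma,w:[a]\top\Rightarrow\Delta$ reduces to itself by a marked $([\alpha]L)$. The premise $\Gamma\Rightarrow w:[a]\top$ reduces by $([\alpha]R)$ to itself and to the provable $\Gamma\Rightarrow w:[\downarrow]\top$.

Thus (A2) is the only hypothesis of [1, Theorem 7.3] that fails here. Any proof of that theorem must use more of (A2) than the soundness of the operational rules.

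The example also locates a gap in the original argument. The proof of [1, Lemma 7.9] assumes that prefixing a transition to a minimum execution gives a minimum execution. By induction on length, this would make every execution minimum, which is the case exactly when there is no live cycle.

## 5 Analysis of Soundness and Completeness of DLp

### 5.1 Conditional Soundness of DLp

The following statement is [1, Theorem 7.3] with termination finiteness, (A1), (A3) and (A4) removed.

**Theorem 5.1 (Conditional Soundness).** *Assume (A2). If $\vdash\cdot\Rightarrow\sigma:\phi$, then $\models\sigma:\phi$.*

*Proof.* Let $t$ be $(\downarrow,\sigma)\to(\downarrow,\sigma)$, which no mapping satisfies. Extend the given proof as follows:
$$\begin{array}{lll}
1.&\cdot\Rightarrow\sigma:\phi&\text{given}\\
2.&\sigma:\neg\phi\Rightarrow\sigma:\phi&\text{weakening of 1}\\
3.&\sigma:\phi\Rightarrow\sigma:\phi,\ t&(ax)\\
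4.&\sigma:\neg\phi,\ \sigma:\phi\Rightarrow t&(\neg L)\text{ from 3}\\
5.&\sigma:\neg\phi\Rightarrow t&(Cut)\text{ from 2 and 4.}
\end{array}$$
Every derivation path enters the given proof and stays there, so it has a progressive trace. Hence line 5 is provable, and by (A2) it is valid. Since no mapping satisfies $t$, none satisfies $\sigma:\neg\phi$. ∎

So verifying (A2) for an instance of DLp already amounts to verifying its soundness. We next prove soundness from conditions on single rule applications.

### 5.2 Soundness From Local Conditions

In Definition 5.2 and Theorem 5.3, none of (A1)–(A4) is assumed, and side derivations play no role. The pairs $(\alpha',\sigma')$ in the modal rules and the marks may be chosen in any way that meets the conditions below.

**Definition 5.2 (Local Conditions).** Let $T$ be a set of states. We require the following at each node and for each $m$ falsifying it.

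- **(C1)** At $([\alpha]R)$, every successor of $(\alpha,m(\sigma))$ equals $(\alpha',m(\sigma'))$ for some premise.
- **(C2)** At $([\alpha]L)$, we have $(\alpha,m(\sigma))\to(\alpha',m(\sigma'))$.
- **(C3)** At a marked $([\alpha]L)$, we have $(\alpha,m(\sigma))\in T$.

**Theorem 5.3 (Soundness From Local Conditions).** *Suppose no run visits $T$ infinitely often. If a kernel proof of $\cdot\Rightarrow\sigma:\phi$ satisfies (C1)–(C3), then $\models\sigma:\phi$.*

**Main Idea.** The argument in [1] takes an arbitrary invalid path, so its measure must account for all executions at once. We choose the path to follow a shortest counterexample, and then one natural number suffices. Nested modalities need no measure, because only a tail of the trace matters.

*Proof.* If $[\alpha]\psi$ fails at $w$, define its *rank* at $w$ as the least length of an execution from $(\alpha,w)$ to a world where $\psi$ fails.

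*Choosing a path.* Suppose $m_0$ falsifies the root $\nu_0$. Given a node $\nu_i$ falsified by $m_i$, which cannot be an axiom, we choose a premise $\nu_{i+1}$ falsified by some $m_{i+1}$. At $(Sub)$, take $m_{i+1}=m_i\circ\eta$. Otherwise keep $m_{i+1}=m_i$ and proceed as follows.

- At $([\alpha]R)$ the target is false. A shortest execution witnessing this has a first step, since $\alpha\neq{\downarrow}$. Choose the premise that (C1) supplies for this step. Its new formula is false and has smaller rank.
- At $([\alpha]L)$ the target is true. By (C2), each execution from the new state extends backwards to one from the old state. So the new formula is true.
- At $(Cut)$, choose the left premise if the cut formula is false and the right one otherwise.
- At the remaining rules, a falsified premise exists by the truth tables and the equivalence of $[\downarrow]\psi$ with $\psi$.

This gives a derivation path. Let $(\tau_i)$ be a progressive trace on it.

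*Following the trace.* Count the occurrences of $\neg$, $\wedge$ and $[\cdot]$ in $\tau_i$, treating programs and basic formulas as atomic. The count never increases. It drops whenever the trace passes through the target of a Boolean rule or of $([\downarrow])$, so this happens finitely often. Since the trace is progressive, on some tail we have $\tau_i=\sigma_i:[\alpha_i]\psi$ for a fixed $\psi$.

Put $s_i=(\alpha_i,m_i(\sigma_i))$, and evaluate $\tau_i$ under $m_i$. Its truth value, and its rank if it is false, depend only on $s_i$. Each step of the tail is of one of three kinds:

1. It passes through the target of $([\alpha]R)$. Both formulas are false, and the rank drops.
2. It passes through the target of $([\alpha]L)$. Both formulas are true, and $s_i\to s_{i+1}$.
3. It is any other step, including $(Sub)$. Then $s_{i+1}=s_i$.

Hence the truth value is constant on the tail. If it is false, only kinds 1 and 3 occur, so the rank never increases and drops infinitely often. This is impossible. If it is true, only kinds 2 and 3 occur. Deleting the steps of kind 3 leaves a run, which visits $T$ infinitely often by (C3). This contradicts the hypothesis. ∎

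We now return to the calculus of Section 3.

**Corollary 5.4.** *Consider a kernel proof of $\cdot\Rightarrow\sigma:\phi$ in which the side sequents of $([\alpha]L)$ are valid. Suppose it satisfies (C1), as it must under (A1) and (A3). Then $\models\sigma:\phi$ in each of these cases:*

1. *No infinite run consists of live states. This includes deterministic programs, and termination-finite programs without live cycles.*
2. *The programs are arbitrary, and the proof has no marked instance.*
3. *The programs are arbitrary, and $m\models\rho\Downarrow\alpha$ is redefined to mean that no infinite run starts at $(\alpha,m(\rho))$.*

*Proof.* Under (A1) and (A3), each successor in (C1) is named by a transition $t$ with $\vdash\Gamma\Rightarrow t$. Weakening adds $\Delta$, so the corresponding pair lies in $\Phi$. This gives (C1).

A mapping that falsifies the conclusion of $([\alpha]L)$ satisfies $\Gamma$ and nothing in $\Delta$. It therefore satisfies the operational formula of each side sequent. This gives (C2), and (C3) with $T$ the set of states interpreting $\Downarrow$.

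In case 1, $T$ is the set of live states. Predecessors of live states are live, so a run visiting $T$ infinitely often would lie entirely in $T$. In the two subcases listed, finitely many executions start at each state. An infinite live run would give executions of unbounded length from its first state, so there is none.

In case 2, take $T=\emptyset$ instead. In case 3, no infinite run meets $T$. Theorem 5.3 applies in all three cases. ∎

For termination-finite programs in the setting of Proposition 4.1, where (C1) is automatic, case 1 is sharp. All kernel proofs of sequents $\cdot\Rightarrow\sigma:\phi$ with valid side sequents have valid conclusions if and only if there is no live cycle.

### 5.3 Conditional Completeness of DLp

We first recall the hypotheses from [1, Section 7.2].

**Definition 5.5.** An *$\alpha$ sequence under $\Gamma$* is a sequence of triples $(\alpha_i,\sigma_i,\Gamma_i)$ with $\alpha_1=\alpha$ and $\vdash\Gamma_i\Rightarrow(\alpha_i,\sigma_i)\to(\alpha_{i+1},\sigma_{i+1})$, where $\Gamma_1$ entails $\Gamma$ and $\Gamma_{i+1}$ entails $\Gamma_i$. A finite one is a *loop sequence* if its last program is $\alpha$ and there is no other repetition of programs. If such a sequence exists, $\alpha$ is a *loop program*.

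*Expression finiteness* means that, for each $\alpha$, there is a uniform bound on the number of distinct programs in an $\alpha$ sequence.

A loop program $\alpha$ is *well-behaved* if for all $\sigma,\Gamma$ there are $\sigma',\Gamma'$ such that:

1. some substitution maps $(\sigma',\Gamma')$ to $(\sigma,\Gamma)$;
2. $\models\Gamma\Rightarrow\sigma\Downarrow\alpha$ implies $\models\Gamma'\Rightarrow\sigma'\Downarrow\alpha$;
3. whenever a loop sequence under $\Gamma'$ starts at $(\alpha,\sigma')$ and ends in $(\alpha,\sigma'',\Gamma_n)$, there is a substitution $\xi$ such that $\xi(\sigma')=\sigma''$ and $\Gamma_n$ entails $\xi(\Gamma')$.

**Theorem 5.6 (Conditional Completeness).** *Assume (A3), finiteness of $\Phi$ for empty contexts, expression finiteness, and that all loop programs are well-behaved. If $\models\sigma:\phi$, then $\vdash\cdot\Rightarrow\sigma:\phi$.*

**Main Idea.** The hypotheses range over all contexts. We apply them to the unsatisfiable context $B=\{\sigma:\neg\phi\}$.

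*Proof.* If $\mathbf P=\{\downarrow\}$, apply the Boolean rules and $([\downarrow])$ backwards. They preserve validity and reduce size, so every branch ends in $(Ter)$. Otherwise fix $\alpha\ne{\downarrow}$.

By (A3), $\vdash B\Rightarrow t$ for every $t$. Also, $B$ entails every context. So any sequence of triples $(\alpha_i,\sigma_i,B)$ with $\alpha_1=\alpha$ is an $\alpha$ sequence under any context. Expression finiteness now makes $\mathbf P$ finite. Moreover, every $(\alpha,\rho,B)(\alpha,\rho',B)$ is a loop sequence. Clause 3 therefore gives a label $g$ of which every label is a substitution instance.

Write $\nu_\beta$ for $\cdot\Rightarrow g:[\beta]\top$. We prove $\nu_\alpha$ by treating each goal $\nu_\beta$ as follows.

- If $\beta={\downarrow}$, use $([\downarrow])$ and the proof of $\top$.
- If $\nu_\beta$ has already been expanded on the current branch, make it a bud.
- Otherwise expand it by $([\alpha]R)$, and use $(Sub)$ to reduce each premise $\cdot\Rightarrow\rho:[\beta']\top$ to $\nu_{\beta'}$.

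The tree is finite because $\mathbf P$ and the sets $\Phi$ are finite. Each derivation path passes $([\alpha]R)$ infinitely often. Its nodes have one formula each, and these form a progressive trace. Weakening gives $\vdash B\Rightarrow g:[\alpha]\top$.

The sequent $B,g:[\alpha]\top\Rightarrow\cdot$ is also provable. It reduces to itself by a marked $([\alpha]L)$, since both side sequents have the form $B\Rightarrow t$.

Now $(Cut)$ gives $\sigma:\neg\phi\Rightarrow\cdot$, and $(\neg R)$ gives $\cdot\Rightarrow\sigma:\neg\neg\phi$. Finally, cut with $\sigma:\neg\neg\phi\Rightarrow\sigma:\phi$, which follows from $(ax)$ by $(\neg R)$ and $(\neg L)$. ∎

Like Theorem 5.1, this proof draws on the strength of the original hypotheses, and it gives no method of proof search. Appendix A shows that completeness can fail if side derivations are confined to the operational rules.

## 6 Related Work

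**Parameterized Dynamic Logic.** The calculus and the two conditional theorems are due to Zhang [1], extending [2]. Both papers assume termination finiteness for soundness. We know of no earlier proof that removes it, and of no earlier record of the counterexamples given here.

**Soundness by Infinite Descent.** Following falsified sequents until a progressive trace gives a contradiction is the standard method of Brotherston and Simpson [4], used for programs in [5]. Docherty and Rowe [7] apply it to PDL, measuring sets of loop-free counterexamples in the ordering of [8]. Their traces stay on the right of sequents, so the problem of Section 4 does not arise. That an infinite trace settles on one fixed-point formula is familiar from the $\mu$-calculus [9].

**Numerical Measures.** Descent on the length of a failing execution is not new. Brotherston, Le, Desai and Oda use it for cyclic Hoare logic [6, Lemma 4.6], which is the closest precedent for the false case of Theorem 5.3. Zhang's later process logic for regular programs [3] also uses a natural-valued counterexample measure. Theorem 5.3 adapts this idea to arbitrary transition systems and handles the left traces of DLp by reading them as runs.

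## 7 Conclusion & Future Work

Under the assumptions of [1] as written, soundness follows from one cut and needs no termination finiteness. With merely sound operational rules, the theorem is false. It is recovered for locally correct proofs by excluding infinite live runs, or by reading $\Downarrow$ as the absence of infinite runs. We leave open which natural conditions make the calculus complete under this stronger reading, with side derivations confined to the operational rules.

## A Other Propositions and Proofs

In the *restricted calculus*, side sequents and the steps of $\alpha$ sequences must be derived by operational rules alone.

**Proposition A.1.** *There is an incomplete instance of the restricted calculus in which the operational axioms give exactly the valid operational formulas, (A1) and expression finiteness hold, and all loop programs are well-behaved.*

*Proof.* Let $\mathcal S=\mathbb Z$ and $\mathbf P=\{a,b,\downarrow\}$, with one basic formula, true everywhere. The transitions are
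$$(a,n)\to(a,-n),\quad(b,n)\to(b,1-n),\quad(a,n)\to(b,n),\quad(b,n)\to(a,n).$$
Labels are the functions $\{0,1\}^{\mathbb N}\to\mathbb Z$ that depend on finitely many bits, and $\mathbf M$ consists of the evaluations at points. The operational axioms, in any context, are these four transitions with a label in place of $n$, together with $\sigma\Downarrow{\downarrow}$. They give exactly the valid operational formulas. Assumption (A1) and expression finiteness are immediate.

To see that $a$ is well-behaved, take $\sigma,\Gamma$ and choose a bit on which none of their labels depends. Let $\Gamma'=\Gamma$. Let $\sigma'$ equal $\sigma$ when that bit is $0$, and $-\sigma$ otherwise. Setting the bit to $0$ is a substitution, which gives clause 1. Clause 2 holds because $a$ never terminates.

A loop sequence from $(a,\sigma')$ ends with label $\sigma'$ or $-\sigma'$. These come from $\sigma'$ by the identity and by flipping the bit. Both substitutions fix $\Gamma$, which gives clause 3. For $b$, replace $-\sigma$ by $1-\sigma$. For $\downarrow$, use the identity throughout.

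The formula $0:[a]\neg\top$ is valid, since $a$ never terminates. Suppose it has a restricted proof. This is a kernel proof, and it has no marked instance, since no axiom asserts termination of $a$ or $b$. Its finitely many labels take values in some interval $[-N,N]$.

Add the transition $(a,N+1)\to(\downarrow,N+1)$. States named in the proof keep their successors, so (C1) and (C2) hold in the new structure. The instances of $(Ter)$ and $(Sub)$ remain correct. By Theorem 5.3 with $T=\emptyset$, the formula is still valid. However,
$$(a,n)\to(a,-n)\to(b,-n)\to(b,n+1)\to(a,n+1)$$
for every $n$. So $(a,0)$ now has an execution, a contradiction. ∎
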